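# Re-clustering from One Bit per Cluster: Tight Bounds for Isolating Persistent Stragglers in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In cluster-based federated learning, $N$ edge nodes form $K$ balanced clusters, and one straggler holds up its whole cluster. Each cluster reports this event to the server with a one-bit flag. We ask how quickly the server can gather the stragglers into the fewest possible clusters using these flags alone. We assume equal clusters of size at least two, error-free flags, and a fixed unknown set of $d$ stragglers with $2\le d\le N/2$. Let $\lambda=d/K$, and let $P$ be the probability that a random cluster has no straggler. When $K\ll d\ll\min\{N,K^2\}$, the optimal expected number of clusterings is
$$(1+o(1))\Big(\frac1{KP}+e\lambda^2+\lambda\log_2\min\{K,N/d\}\Big).$$
For all parameters in the model, we determine this number and the minimum number of lost cluster updates up to absolute constants. We also determine their trade-off for every time budget above a constant multiple of the optimum. In general the two optima cannot be attained together, even up to constants. Deterministic policies need more than $e^{\lambda-1}$ clusterings in the worst case.

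**Index Terms**—Federated Learning, Balanced Clustering, Stragglers, Group Testing, Lower Bounds.

## I. INTRODUCTION

Federated learning (FL) at the network edge relies on many devices, and some of them inevitably slow down or fail. Hierarchical aggregation, as proposed by Wang et al. [1], limits the damage. Nodes synchronize only within one of $K$ balanced clusters, and the clusters update the parameter server (PS) asynchronously.

However, a few scattered stragglers can still block almost every cluster. The dynamic algorithm of [1] therefore lets each leader node raise a flag when its cluster is held up. Once enough flags are raised, the PS suspends training, collects a feature vector from every node, and re-clusters. The flags decide when to re-cluster, but play no part in choosing the new clusters.

In this paper, we ask what the flags can do by themselves: *how many re-clusterings, and how many lost updates, does it take to repair a balanced clustering from one bit per cluster?* The question matters when node-level reports are unavailable, untrusted or private.

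The difficulty comes from balance. The PS cannot examine a small group of nodes unless it fills the rest of their cluster with nodes known to be healthy, and initially it knows none. It must find a healthy cluster, use it to certify more nodes, and then separate the stragglers. We show that each of these three costs is unavoidable. Our contributions, for a fixed set of $2\le d\le N/2$ stragglers, equal clusters and error-free flags, are as follows:

1) We determine the optimal repair time up to absolute constants. For $K\ll d\ll\min\{N,K^2\}$, we determine it up to a factor $1+o(1)$.

2) We determine, up to absolute constants, the minimum number of lost updates, with no time budget or with any budget above a constant multiple of the optimal time. For $d=K=\sqrt N$, the fastest policies lose $\Theta(K\ln K)$ updates, whereas the minimum is $\Theta(K\ln\ln K)$.

3) We give an algorithm that attains either optimum up to constants without knowing $d$. We also show that deterministic policies can be superpolynomially slower.

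## II. PRELIMINARIES

We review the closest work, set up the model, and then derive lower bounds that hold for every policy.

### A. Team Formation and Group Testing

The closest model is weakest-link team formation, introduced by Johari et al. [2] for independent random types and studied by Eichhorn et al. [3] against an adaptive adversary. Their regret is our loss, but their teams have exactly two members. For pairs, they obtain explicit constants that we do not recover. Johari et al. also observe that the fastest-learning policy can lose a constant factor in regret. We show that this factor is unbounded for larger clusters.

A flag is also a group test. We use the classical ideas of multistage splitting [4] and bisection [5], and we adapt the counting bound [6]. Cariolaro et al. [7] study pools of one prescribed size, tested one at a time, and pad small pools with items known to be good. We use the same padding. Work on size-constrained tests, such as [8], bounds the pool size only from above, so small pools are available from the start. In FL, group testing has been used to identify malicious clients [9].

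In our problem, every round must partition all nodes into equal pools. To our knowledge, tight bounds for this problem were not known beyond pairs. Table I compares the settings.

**TABLE I: Related settings**

| Work | Group size | Feedback | Quantity analyzed |
|---|---|---|---|
| [1] | Any | Flags and all feature vectors | Training loss |
| [2], [3] | Two | One bit per team | Regret |
| [7] | Fixed | One pool at a time | Worst-case number of tests |
| This paper | Any | One bit per cluster | Time, loss and their trade-off |

### B. Flag-driven Re-clustering

There are $N=Kn$ nodes, where $K,n\ge2$. An unknown set $D$ of $d$ nodes consists of stragglers, where $2\le d\le N/2$. This set is fixed in advance and does not change during the repair.

In each *round*, the PS chooses any partition into $K$ clusters of size $n$. It learns which clusters meet $D$, and nothing else. These clusters are *flagged* and the others are *clean*. A *policy* chooses each partition from the earlier flags and may randomize.

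Let $f_t$ be the number of flagged clusters in round $t$. Its smallest possible value is $h=\lceil d/n\rceil$. We write
$$p=\frac dN,\quad \lambda=\frac dK,\quad M=\min\Big\{K,\frac Nd\Big\},\quad L=\ln M,\quad \ell=\ln\Big(2+\frac1\lambda\Big).$$
A uniformly random cluster is clean with probability
$$P=\prod_{i=0}^{n-1}\Big(1-\frac d{N-i}\Big).$$
Since $1-x\ge e^{-2x}$ on $[0,3/4]$, we have
$$P\le(1-p)^n\le e^{-\lambda},\qquad P\ge e^{-3\lambda}\ \text{ if }K\ge3.\tag{1}$$
Since $h\le\lceil K/2\rceil$ and $K/M=\max\{1,d/n\}$, we also have
$$h\le 2K/3,\qquad h\le 2K/M.\tag{2}$$
The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $\ln^+x=\max\{0,\ln x\}$.

### C. Problem Formulation

The *repair time* $T$ is the first round from which $f_t=h$ holds forever. The *loss* $R=\sum_t(f_t-h)$ counts the avoidably blocked cluster updates. We define
$$T^*=\inf\max_{|D|=d}\mathbb E T,\qquad R^*=\inf\max_{|D|=d}\mathbb E R,$$
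where the infima range over policies that may know $d$. Let $R^*(T_0)$ be the second infimum restricted to policies with $\max_D\mathbb ET\le T_0$. The answers will be expressed through
$$\mathcal T=1+\frac1{KP}+\lambda^2+\frac{L}{\ln(1+1/\lambda)},\qquad \mathcal R=\frac1P+d\lambda+d\ln\Big(2+\frac L\ell\Big),$$
$$\mathcal Q(T_0)=\frac{dL}{\ln\big(2+T_0/(\lambda L)\big)},\qquad \mathcal S=\frac1{KP}+e\lambda^2+\lambda\log_2M.$$

*Definition 1:* The *loaded regime* is any sequence of parameters with $d/K\to\infty$, $d/N\to0$ and $d/K^2\to0$.

In this regime $K,M\to\infty$ and $\ln(1/P)=(1+o(1))\lambda$.

### D. Lower Bound Analysis

Throughout this subsection, $D$ is a uniformly random $d$-set. We prove the lemmas for deterministic policies, and they extend to randomized ones by averaging. We use Harris's inequality [10]: under a product measure on $\{0,1\}^N$, two increasing events are nonnegatively correlated, while an increasing and a decreasing event are nonpositively correlated.

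The first lemma says that a good clustering requires information. Let
$$\phi(f)=\ln\Big[f(f+1)\binom Kf\Big],\qquad I_t=\sum_{i\le t}\phi(f_i).$$

*Lemma 1:* For $a>1$, with probability at least $1-1/a$,
$$I_t\ge d\ln(K/f_t)-\ln a\quad\text{for all }t\ge1.\tag{3}$$

*Proof:* Give a history of $t$ flag vectors the weight $e^{-I_t}$. Since $\sum_{f\ge1}1/(f(f+1))=1$, the weights of its one-round extensions sum to at most its own weight. Hence every prefix-free family of histories has total weight at most one.

A history determines the partitions and confines $D$ to $f_tn$ nodes, so its probability is at most $(f_t/K)^d$. If it violates (3) in its last round, this is less than $e^{-I_t}/a$. Sum over the histories that end with their first violation. ∎

Next, let $\sigma$ be the number of rounds before the first round with a clean cluster.

*Lemma 2:* We have $\Pr(\sigma<t)\le tKP$ for every integer $t\ge 1$, and $\mathbb E\sigma\ge1/(8KP)$ if $KP\le1/2$. In the loaded regime,
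$$\mathbb E\min\Big\{\sigma,\Big\lceil\frac\lambda{KP}\Big\rceil\Big\}\ge\frac{1-o(1)}{KP}-\lambda.\tag{4}$$

*Proof:* While all clusters are flagged, the policy follows a fixed sequence of partitions. Thus $\sigma\ge t$ is the event that $D$ meets $Kt$ fixed clusters. The union bound gives the first claim, and $t=\lfloor1/(2KP)\rfloor$ gives the second.

For (4), we may assume $1/(KP)>\lambda$. Since $\lambda/\sqrt d\to0$, we can choose $\eta$ with $\eta\lambda\to0$ and $\eta^2d\to\infty$. Let $D'$ contain each node independently with probability $p'=(1-\eta)p$. A given cluster misses $D'$ with probability
$$P'=(1-p')^n=Pe^{O(\eta\lambda+\lambda/K)}=(1+o(1))P.$$
By Harris's inequality, $D'$ meets all $Kt$ clusters with probability at least $(1-P')^{Kt}$. The probability that a uniform $j$-set does so is nondecreasing in $j$, and Chebyshev's inequality gives $\Pr(|D'|>d)\le1/(\eta^2d)$. Therefore
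$$\Pr(\sigma\ge t)\ge(1-P')^{Kt}-o(1).$$
It follows that $\Pr(KP\sigma\ge y)\ge e^{-y}-o(1)$ for every fixed $y>0$. Integrating over $y$ with Fatou's lemma proves (4). ∎

The next lemma limits how quickly healthy nodes can be certified. Let $G_t$ be the union of all clean clusters in the first $t$ rounds, and put $x_t=|G_t|/n$.

*Lemma 3:* Fix $\delta\in(0,1/10]$ and put $t_0=\lfloor(1-5\delta)e\lambda^2\rfloor$. Suppose that $\lambda$ is sufficiently large in terms of $\delta$ and that $1/(KP)\le\lambda^3$. With probability at least $1-1/K$, every integer $0\le s\le\lambda^5$ with $x_s=0$ satisfies
$$x_{s+t_0}\le Ke^{-\delta\lambda}.$$

*Proof:* By (1), $e^\lambda\le K\lambda^3$, so $\lambda\le2\ln K$. We first let each node be a straggler independently with probability $p$, extending the policy arbitrarily to any new histories.

Given a history, the nodes outside $G_t$ follow a product measure conditioned on an increasing event, namely that every flagged cluster contains a straggler. By Harris's inequality, any $m$ of these nodes are all healthy with conditional probability at most $e^{-pm}$.

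Suppose cluster $k$ of the next round has $y_kn$ nodes outside $G_t$, and let $Z_k$ indicate that it is clean. Then
$$x_{t+1}-x_t=\sum_ky_kZ_k,\qquad \sum_k(1-y_k)=x_t.$$
The clusters are disjoint, so the conditional expectation $\mathbb E_t$ satisfies $\mathbb E_t\prod_{k\in A}Z_k\le\prod_{k\in A}e^{-\lambda y_k}$ for every set $A$ of clusters. Expanding $\prod_k(1+(e^{\theta y_k}-1)Z_k)$ gives, for $\theta\ge0$,
$$\mathbb E_t\,e^{\theta(x_{t+1}-x_t)}\le\exp\Big((e^\theta-1)\sum_ky_ke^{-\lambda y_k}\Big).\tag{5}$$
For large $\lambda$ and all $y\in[0,1]$,
$$ye^{-\lambda y}\le e^{-(1-\delta)\lambda}+\frac{1-y}{(1-\delta)e\lambda}.\tag{6}$$
Indeed, for $y\le\delta$ the left side is at most $1/(e\lambda)$. For $y\ge1-\delta$ the first term suffices. In between, the left side is at most $e^{-\delta\lambda}\le\delta/(e\lambda)$.

Put $\gamma=1/((1-\delta)^2e\lambda)$. For $0\le\theta\le\delta$ we have $e^\theta-1\le\theta/(1-\delta)\le1$, so (5) and (6) give
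$$\mathbb E_t\,e^{\theta x_{t+1}}\le\exp\big(\theta(1+\gamma)x_t+Ke^{-(1-\delta)\lambda}\big).$$
Apply this inequality $t_0$ times, starting with $\theta=\delta(1+\gamma)^{-t_0}\ge\delta e^{-(1-3\delta)\lambda}$. Markov's inequality yields
$$\Pr\big(x_s=0,\ x_{s+t_0}>Ke^{-\delta\lambda}\big)\le\exp\big(t_0Ke^{-(1-\delta)\lambda}-\delta Ke^{-(1-2\delta)\lambda}\big)\le e^{-K^\delta}.$$
The last step uses $Ke^{-(1-2\delta)\lambda}\ge K^{2\delta}/\lambda^3$ and $\lambda\le2\ln K$.

Finally, $d$ is a mode of $|D|$ and $\Pr(|D|<2d)\ge1/2$, so $\Pr(|D|=d)\ge1/(4d)$. Conditioned on $|D|=d$, the total failure probability is at most $4d(\lambda^5+1)e^{-K^\delta}\le1/K$. ∎

*Lemma 4:* $\mathbb E(f_1-h)\gtrsim\min\{K,d\}$.

*Proof:* We have $\mathbb Ef_1=K(1-P)$ and $h\le Kp+1$. Moreover,
$$1-P-p\ge(1-p)\big(1-(1-p)^{n-1}\big)\ge\tfrac12(1-e^{-\lambda/2}).$$
Hence $\mathbb E(f_1-h)\ge\min\{K,d\}/6-1$. It remains to prove a positive constant lower bound.

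Swap a uniformly chosen straggler with a uniformly chosen healthy node, which preserves the distribution of $D$. If $f_1=h$, at most $h-1<d/2$ stragglers are alone in their clusters. By (2), at least a third of the healthy nodes lie in clean clusters. The swap therefore increases $f_1$ with probability at least $1/6$. Thus $\Pr(f_1>h)\ge\Pr(f_1=h)/6$, which gives $\Pr(f_1>h)\ge1/7$. ∎

*Theorem 1:* Every policy has $\mathbb ET\gtrsim\mathcal T$ and $\mathbb ER\gtrsim\mathcal R$. If $\mathbb ET\le T_0$, then also $\mathbb ER\gtrsim\mathcal Q(T_0)$.

*Proof:* We first treat the terms that do not involve $L$. Since $T>\sigma$ and $R\ge\sigma K/3$, Lemma 2 gives $\mathbb ET\gtrsim1+1/(KP)$. It also gives $\mathbb ER\gtrsim1/P$ when $KP\le1/2$.

Let $\lambda$ exceed a large absolute constant. If $1/(KP)>\lambda^3$, then $\mathbb E\sigma\gtrsim\lambda^2$. Otherwise, apply Lemma 3 with $\delta=1/10$ and $s=0$. With probability at least $1/2$, each of the first $t_0$ rounds has at most $K/6$ clean clusters, and hence loses at least $K/6$. In both cases, $\mathbb ET\gtrsim\lambda^2$ and $\mathbb ER\gtrsim K\lambda^2=d\lambda$.

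For bounded $\lambda$, Lemma 4 gives $\mathbb ER\gtrsim d$. If $KP>1/2$, then $1/P\lesssim d$: this is immediate for $K\le d$, and follows from (1) otherwise. Altogether,
$$\mathbb ET\gtrsim1+\frac1{KP}+\lambda^2,\qquad \mathbb ER\gtrsim d+d\lambda+\frac1P.\tag{7}$$
This proves the theorem for $M\le16$, so assume $M>16$. We may also assume that $T$ is almost surely finite, since $T=\infty$ implies $R=\infty$.

Let $\tau\le T$ be the first round with $f_\tau<2h$, and put $F=\sum_{t\le\tau}f_t$. Then $F\le2R+d$, so (7) gives $\mathbb ER\gtrsim\mathbb EF$. We work on the event (3) with $a=2$, where (2) implies
$$I_\tau\ge d\ln(M/4)-\ln2\ge dL/4.\tag{8}$$
We also have $\phi(f)\le\psi(f):=f\ln(e^2K/f)$, and $\psi$ is increasing and concave on $(0,K]$.

*Time.* Each round adds at most $\psi(\min\{d,K\})\lesssim d\ln(1+1/\lambda)$ to $I_t$. By (8), $T\gtrsim L/\ln(1+1/\lambda)$.

*Loss.* Put $H_t=I_t/d+4\ell$. If $f_t\le d/2$, then (3) gives $\ln(e^2K/f_t)\le H_t$, so
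$$H_t-H_{t-1}\le(f_t/d)H_t.$$
If $f_t>d/2$, then $\ln(e^2K/f_t)\le\ln(2e^2/\lambda)\le5\ell$, so
$$H_t-H_{t-1}\le2(f_t/d)H_{t-1}.$$
In both cases $\ln(H_t/H_{t-1})\le2f_t/d$. Summing up to $\tau$ and using (8), we obtain
$$F\ge\frac d2\ln\Big(1+\frac L{16\ell}\Big).$$
Together with (7), this proves $\mathbb ER\gtrsim\mathcal R$.

*Trade-off.* With probability at least $1/4$, both (3) and $T\le4T_0$ hold. By (8) and concavity,
$$dL/4\le\tau\psi(F/\tau)\le F\ln(4e^2KT_0/F).$$
For $u=dL/F$, this reads $u/4\le\ln u+\ln(4e^2T_0/(\lambda L))$. Since $\ln u\le u/8+2$, we get $u\lesssim\ln(2+T_0/(\lambda L))$. Thus $F\gtrsim\mathcal Q(T_0)$. ∎

In the loaded regime, the three obstacles add up with their exact constants.

*Theorem 2:* In the loaded regime, every policy has $\mathbb ET\ge(1-o(1))\mathcal S$.

*Proof:* If $1/(KP)>\lambda^3$, then $L\le\ln K\le\ln(1/P)\le3\lambda$. Hence $\mathcal S=(1+o(1))/(KP)$, and (4) suffices.

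Otherwise $\lambda\le2\ln K$. Fix $\delta\in(0,1/10]$ and let $s=\min\{\sigma,\lceil\lambda/(KP)\rceil\}$, so that $s\le\lambda^5$ and $x_s=0$. With probability at least $1-2/K$, the conclusions of Lemma 3 and of Lemma 1 with $a=K$ both hold.

On this event, each of the first $s+t_0$ rounds has at most $Ke^{-\delta\lambda}$ clean clusters. Hence $T>s+t_0$, and
$$I_{s+t_0}\le(s+t_0)\big[2\ln(K+1)+(1+\delta\lambda)Ke^{-\delta\lambda}\big]=o(K).$$
Every later round adds at most $K\ln2+2\ln(K+1)$, whereas (2) and (3) require $I_T\ge d\ln(M/2)-\ln K$. Therefore
$$T-s\ge t_0+(1-o(1))\lambda\log_2M.$$
Outside the event we still have $T\ge s$. Take expectations, apply (4), and let $\delta\to0$. ∎

## III. FLAG-DRIVEN ALGORITHMS

### A. Seeding and Probing

The PS maintains a set $G$ of certified healthy nodes. Its complement $U\supseteq D$ is the set of *suspects*. To initialize $G$, the PS plays independent uniformly random partitions until some cluster is clean. We call this *seeding*. Let $X\ge1$ be the number of clean clusters in its last round.

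*Lemma 5:* For every $D$, seeding takes at most $1+1/(KP)$ rounds in expectation, and $\mathbb E\ln(K/X)\le\ln(1/P)+4$.

*Proof:* Let $Y$ count the clean clusters of a random partition, and put $\mu=\mathbb EY=KP$. Two given clusters are both clean with probability at most $P^2$, so $\operatorname{Var}Y\le\mu$. The second-moment inequality gives $\Pr(Y\ge1)\ge\mu/(1+\mu)$, which proves the first claim.

If $\mu\le1$, then $K/X\le1/P$. If $\mu>1$, Chebyshev's inequality gives $\Pr(X<\mu/2)\le8/\mu$. Hence $\mathbb E\ln(\mu/X)\le\ln2+8(\ln\mu)/\mu\le4$. ∎

A *pool* is a set of at most $n$ suspects. To *probe* a pool, the PS pads it to size $n$ with certified nodes, so the flag reveals whether the pool meets $D$. Up to $\lfloor|G|/n\rfloor$ disjoint pools can be probed in one round. The other suspects are packed into as few clusters as possible. The loss of such a round is therefore at most
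$$(\text{number of flagged pools})+|U|/n.\tag{9}$$

### B. An Algorithm for All Parameters

Alg. 1 has one parameter $\rho\in[2,\infty]$ and does not use $d$. Small $\rho$ favors time, and large $\rho$ favors loss. To cut a set *evenly* means to make the sizes of the parts differ by at most one.

**Algorithm 1** Flag-driven Re-clustering (FRC)

```
Seeding
 1: Play random partitions until some cluster is clean;
    G ← union of the clean clusters of that round;
Growth
 2: while |G| < N/4 do
 3:    g ← ⌊|G|/n⌋; draw a uniform batch B ⊆ U of gn nodes;
 4:    for j = 0, 1, 2, ... do
 5:       Cut B evenly into min{2^j·g, |B|} pools;
          probe them, g per round;
 6:       Exit the for-loop if the pools are singletons or
          the clean pools of this cut cover at least |B|/6 nodes;
 7:    Add the clean pools of the last cut to G;
Separation
 8: Pools ← flagged clusters of the last seeding round,
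    each intersected with U;
 9: while |U| > n and some pool has at least two nodes do
10:    q ← number of pools; v ← min{ρ, N/|U|};
       r ← ⌈max{2, K/q, v}⌉;
11:    Cut every pool evenly into r parts;
       probe the nonempty parts, ⌊|G|/n⌋ per round;
12:    Add the clean parts to G; Pools ← flagged parts;
13: Pack U into the fewest clusters and keep this partition;
```

At termination, either $U=D$ or $|U|\le n$, so the final partition is optimal.

*Theorem 3:* For every $D$ with $2\le|D|=d\le N/2$, FRC satisfies
$$\mathbb ET\lesssim\mathcal T+\lambda\rho(L+\ln^+\lambda),\qquad \mathbb ER\lesssim\mathcal R+\frac{dL}{\ln\rho}.$$

*Proof:* Consider a growth batch containing $b$ stragglers. If it is cut into $k$ pools, the flagged pools cover at most $2b|B|/k$ nodes. The inner loop therefore ends once $2^jg\ge4b$, after $O(1+b/g)$ rounds in total.

Since $|U|>3N/4$, conditionally on the past we have
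$$\mathbb Eb\le\tfrac43g\lambda\le\tfrac23|B|.$$
Each batch thus takes $O(1+\lambda)$ expected rounds. With probability at least $1/5$ we have $b\le5|B|/6$, and then $G$ gains at least $|B|/6\ge|G|/12$ nodes. The expected number of batches is $O(1+\mathbb E\ln(K/X))$. This is $O(1+\lambda)$ by Lemma 5 and (1) when $K\ge3$, and trivially when $K=2$.

Seeding and growth together take $O(1+1/(KP)+\lambda^2)$ expected rounds. Each round loses at most $\min\{d,K\}$, so their expected loss is $O(d+1/P+d\lambda)$.

Now suppose separation makes $J$ passes. Let $q_j,v_j,r_j,U_j$ be the values at the start of pass $j$. The pools partition $U_j$ and each contains a straggler, so $q_j\le d$. At least $K/8$ probes are available per round, and $q_jr_j\le2K+4dv_j$. Hence the pass takes $O(1+\lambda v_j)$ rounds.

At most $d$ parts are flagged during the pass, and $|U_j|/n\le\min\{d,K/v_j\}$. By (9), the pass loses $O(d)$. Separation therefore takes $O(J(1+\lambda\rho))$ rounds and loses $O(Jd)$.

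It remains to bound $J$. Put $z_j=r_1\cdots r_{j-1}/(2\lambda)$. At the start of pass $j$, every pool has at most $\lceil N/(2dz_j)\rceil$ nodes. If this pass is executed, the quantity inside the ceiling exceeds one, and so $\max\{n,d\}\le|U_j|\le N/z_j$. Consequently,
$$z_j\le M,\qquad z_{j+1}/z_j=r_j\ge\max\{2,\ 1/\lambda,\ \min\{\rho,z_j\}\}.$$
The first two entries of the maximum give $J\lesssim1+(L+\ln^+\lambda)/\ell$, which proves the time bound.

For the loss, $O(1+\ln^+\lambda)$ doublings bring $z_j$ to at least $e^\ell$. After that, each pass either at least squares $z_j$ or multiplies it by at least $\rho$. Thus
$$J\lesssim\ln^+\lambda+\ln(2+L/\ell)+L/\ln\rho,$$
which proves the loss bound. ∎

### C. Attaining the Exact Constants

When $d$ is known, the PS can choose pool sizes that match Theorem 2.

*Theorem 4:* In the loaded regime, $T^*\le(1+o(1))\mathcal S$.

*Proof:* Fix $\varepsilon\in(0,1/4)$. We seed as before and replace the other two phases.

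*Growth.* Let $m=\lceil1/p\rceil\le n$. While $|G|<(1-\varepsilon)N$, probe $g=\lfloor x\rfloor$ disjoint uniformly random pools of size $m$, where $x=|G|/n$, and certify the clean ones. There are enough suspects because $gm\le2N/\lambda\le\varepsilon N$.

If $|U|\ge\beta N$ for a fixed $\beta>0$, each pool is clean with probability at least
$$\Big(1-\frac d{\beta N-m}\Big)^m=e^{-1/\beta}-o(1).$$
The increase $\Delta$ of $x$ therefore satisfies $\mathbb E\Delta\ge(e^{-1/\beta}-o(1))g/\lambda$, and always $\Delta\le2x/\lambda$.

Let $\Phi(x)=\ln x-2/x$. For $x,c\ge1$, its derivative satisfies $\Phi'(x)\ge1/\lfloor x\rfloor$ and $\Phi'(cx)\ge\Phi'(x)/c^2$. Hence each round increases $\Phi$ by at least $(e^{-1/\beta}-o(1))/\lambda$ in conditional expectation.

By Lemma 5, $\mathbb E[\Phi(K)-\Phi(X)]\le\ln(1/P)+6=(1+o(1))\lambda$. Summing the increments with $\beta=1-\varepsilon$, the expected number of rounds with $|G|<\varepsilon N$ is at most
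$$\big(e^{1/(1-\varepsilon)}+o(1)\big)\lambda^2.$$
Afterwards $\Phi$ can increase by only $O_\varepsilon(1)$. Taking $\beta=\varepsilon$ shows that the rest of growth takes $O_\varepsilon(\lambda)$ expected rounds.

*Separation.* Now $g=\lfloor(1-\varepsilon)K\rfloor$ probes are available per round. Cut $U$ evenly at random into $\lceil d/\varepsilon\rceil$ pools, discarding empty ones, and probe them in $O_\varepsilon(\lambda)$ rounds. Each pool has at most $m$ nodes. Let $d'$ count the stragglers that share a pool with another straggler. Two given nodes share a pool with probability at most $\varepsilon/d$, so $\mathbb Ed'\le\varepsilon d$.

Put $k=\lceil\log_2M\rceil+1$. In each flagged pool, perform $k$ bisection steps: probe half of the current piece, keep that half if it is flagged, and otherwise keep the other half. Singletons are left unchanged. Then probe the pool with its final piece removed. If this remainder is flagged, halve it $k$ times, now probing both halves and keeping every flagged part.

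The final pieces are disjoint and cover $D$. Each contains a straggler and has at most
$$\lceil N/(2dM)\rceil\le\max\{1,n/d\}$$
nodes. Their union has at most $\max\{d,n\}$ nodes, so it fits into $h$ clusters.

Processing the pools level by level takes at most $(k+1)\lceil d/g\rceil+k\lceil2d'/g\rceil$ rounds. The expectation of this quantity is at most
$$\Big(\frac{1+2\varepsilon}{1-\varepsilon}+o(1)\Big)\lambda\log_2M.$$
Add the three phases and let $\varepsilon\to0$. ∎

## IV. PERFORMANCE EVALUATION

Our evaluation is analytical. We combine the bounds, compare with deterministic policies, and work out several cases.

### A. Optimality

*Theorem 5:* Let $K,n\ge2$ and $2\le d\le N/2$.

1) $T^*=\Theta(\mathcal T)$ and $R^*=\Theta(\mathcal R)$. FRC attains these orders with $\rho=2$ and $\rho=\infty$, respectively, without knowing $d$.

2) There is an absolute constant $C$ such that $R^*(T_0)=\Theta(\mathcal R+\mathcal Q(T_0))$ for all $T_0\ge C\mathcal T$.

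3) In the loaded regime, $T^*=(1+o(1))\mathcal S$.

*Proof:* The maximum over $D$ is at least the average, so Theorems 1 and 2 give all the lower bounds. Theorem 3 gives the upper bounds in 1), because $\lambda L\le\mathcal T$ and $\lambda^2\le\mathcal T$. Theorem 4 completes 3).

For 2), run FRC with $\rho=2+\sqrt{T_0/(\lambda L)}$. Theorem 3 and $\ln^+\lambda\le\sqrt\lambda$ give $\mathbb ET\lesssim\mathcal T+\sqrt{T_0\mathcal T}$, so $\mathbb ET\le T_0$ when $C$ is large. Also $\ln\rho\ge\frac12\ln(2+T_0/(\lambda L))$, which gives the required loss. ∎

### B. Deterministic Policies

The next bound applies the standard probabilistic construction of a hypergraph transversal [11].

*Theorem 6:* For every deterministic policy, some set of $d$ stragglers forces $T>e^{\lambda-1}$.

*Proof:* We may assume $t=\lfloor e^{\lambda-1}\rfloor\ge1$. Consider the first $t$ partitions played when every cluster is flagged. Select each node independently with probability $(\ln t)/n$, and add one node from each cluster that was missed. The resulting set meets all $Kt$ clusters and has expected size at most $K\ln t+K\le d$. Some $d$-set therefore meets them all, and it forces $T\ge t+1$. ∎

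### C. Consequences

**Number of Clusters.** Suppose $d\to\infty$, $d/N\to0$ and $K\sim c\,d/\ln d$ for a constant $c>0$. Theorem 5 gives $T^*=\Theta(\ln^2d)$ for $c>1$, and $T^*=d^{1/c-1+o(1)}$ for $c<1$. Repair from flags thus has a threshold at $d/\ln d$ clusters.

The effect is visible at the scale of the experiments in [1], where 30 of 100 nodes fail. If all 30 straggle at once and $K=10$, seeding takes fewer than 6 expected rounds. For $K=5$ we have $1/(KP)\approx662$, and the first bound of Lemma 2 shows that every policy needs more than 300.

**Time versus Loss.** For $d=K=n$, we have $T^*=\Theta(\ln K)$ and $R^*=\Theta(K\ln\ln K)$. Every policy with expected time $O(\ln K)$ loses $\Omega(K\ln K)$ updates. Conversely, a loss of $O(K\ln\ln K)$ requires expected time $K^{\Omega(1/\ln\ln K)}$.

**Randomization.** For $n=K^2$ and $d=\lfloor K\ln K\rfloor$, we have $T^*\sim(e+1/\ln2)\ln^2K$. Every deterministic policy needs $\Omega(K)$ rounds in the worst case.

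## V. CONCLUSION

We have determined the cost of repairing a balanced clustering from its straggler flags alone. The optimal time and loss are characterized up to absolute constants, as is their trade-off above a constant multiple of the optimal time. In the loaded regime, the optimal time is asymptotically the sum of three explicit terms, for seeding, growth and separation. The analysis assumes equal clusters, unrestricted reassignment, error-free flags and a fixed set of at most $N/2$ stragglers. Noisy flags and stragglers that change during the repair remain open.

## REFERENCES

[1] Z. Wang, H. Xu, J. Liu, H. Huang, C. Qiao, and Y. Zhao, "Resource-efficient federated learning with hierarchical aggregation in edge computing," in *Proc. IEEE INFOCOM*, 2021.

[2] R. Johari, V. Kamble, A. K. Krishnaswamy, and H. Li, "Exploration vs. exploitation in team formation," arXiv:1809.06937, 2018.

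[3] M. Eichhorn, S. Banerjee, and D. Kempe, "Online team formation under different synergies," arXiv:2210.05795, 2022.

[4] C. H. Li, "A sequential method for screening experimental variables," *J. Amer. Statist. Assoc.*, vol. 57, 1962.

[5] F. K. Hwang, "A method for detecting all defective members in a population by group testing," *J. Amer. Statist. Assoc.*, vol. 67, 1972.

[6] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002, 2019.

[7] D. Cariolaro, Z. Shen, and Y. Zhang, "Group testing with pools of fixed size," arXiv:1407.3631, 2014.

[8] N. Tan and J. Scarlett, "Improved bounds and algorithms for sparsity-constrained group testing," arXiv:2004.03119, 2020.

[9] M. Xhemrishi, J. Östman, A. Wachter-Zeh, and A. Graell i Amat, "FedGT: Identification of malicious clients in federated learning with secure aggregation," arXiv:2305.05506, 2023.

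[10] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[11] N. Alon, "Transversal numbers of uniform hypergraphs," *Graphs and Combinatorics*, vol. 6, 1990.
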